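# A Crossing Law for Hypergeometric Tails and the Computation of the mmHG Score in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molecular measurements often produce two rankings of the same $N$ elements. The mmHG score compares them by taking the smallest hypergeometric p-value of their overlap over all $N^2$ pairs of cutoffs. Exact methods take quadratic time, and faster methods are heuristic. We prove that the matrix of these p-values is totally monotone on every rectangle that contains no point of the underlying permutation. This gives a deterministic algorithm that finds the exact score with about $\frac12N\log_2^2N$ tail evaluations. Including the cost of evaluating the tails, relative accuracy $\varepsilon$ takes $N\,\mathrm{polylog}(N/\varepsilon)$ bit operations. The proof also shows that the critical values of Fisher's exact test, as a function of the two margins, are the rounded values of a rescaled copula. We deduce a sharp comparison between mmHG and Spearman's coefficient.

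## 1 Introduction

A genome-scale experiment usually ends with a ranking, for instance of genes by differential expression or of sequences by binding signal. It is rarely clear where the top of such a ranking ends, and several tools let the data decide. The mHG statistic [1] tries every cutoff of one list and keeps the smallest hypergeometric p-value. miTEA [2] extends this to two lists. Leibovich and Yakhini [3] use the resulting mmHG score to assess position weight matrix (PWM) motifs, with the second list ranked by the PWM. Rank-rank hypergeometric overlap (RRHO) [4] and dual threshold optimization [5] are built on the same matrix of p-values.

As far as we know, every method that is guaranteed to find the best pair of cutoffs examines quadratically many pairs in the worst case. RRHO saves time by moving the cutoffs in coarse steps, and RedRibbon [6] uses an evolutionary search. Neither guarantees the minimum. The standardized overlap statistic of Zhao, Cai and Li [7] is also computed by a quadratic scan. The bounds in [3] assess a score once it is known. We ask about the preceding step: *does finding the score require a quadratic search?*

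The closest problem with a known fast solution is the discrepancy of a planar point set with respect to quadrants, which takes $O(N\log^2N)$ time [8]. There the objective is a count minus a product of coordinates, so convex hull methods apply. An exact hypergeometric tail has no such form, and replacing it by an approximation can change the minimizer.

In this work we show that $O(N\log^2N)$ tail evaluations suffice, for every input. The main ingredient is an exact inequality for hypergeometric tails, which we call the crossing law (Section 3.1). It allows us to adapt the divide-and-conquer search for monotone matrices [9] (Section 3.2), and it is stable under rounding (Section 3.3). The same structure yields, for each threshold, a single permutation that is almost significant at all $N^2$ pairs of cutoffs. This determines how much rank correlation can escape mmHG (Section 3.4).

## 2 Background and Definitions

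### 2.1 Two Ranked Lists – the mmHG Score

As in [3], we represent the two lists by their relative permutation $\pi\in S_N$. For cutoffs $i$ and $j$, put

$$b_\pi(i,j)=\#\{k\le j:\ \pi(k)\le i\},\qquad \mathrm{HGT}(N,i,j,b)=\sum_{y\ge b}\frac{\binom iy\binom{N-i}{j-y}}{\binom Nj},$$

$$F(i,j)=\mathrm{HGT}\big(N,i,j,b_\pi(i,j)\big),\qquad \mathrm{mmHG}(\pi)=\min_{1\le i,j\le N}F(i,j).$$

For a fixed overlap $b$, the tail is nondecreasing in $i$ and in $j$. This monotonicity drives the refined count in [3]. Applied to a single permutation, it restricts the search to pairs with $\pi(j)\le i$ and $\pi^{-1}(i)\le j$, which are the types $\psi_3$ and $\psi_5$ of [3]. The number of such pairs is $N$ plus the number of inversions of $\pi$, so about $N^2/4$ remain on average.

We call $(i,j)$ *degenerate* if $F(i,j)=1$. This happens exactly when $b_\pi(i,j)=0$ or $N-i-j+b_\pi(i,j)=0$. The first quantity is nondecreasing in both cutoffs. The second counts the elements that are in neither top, and it is nonincreasing in both.

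For $i<i'$ and $j<j'$, we call the rectangle $(i,i']\times(j,j']$ *empty* if no $k\in(j,j']$ has $\pi(k)\in(i,i']$. Equivalently,

$$b_\pi(i',j')-b_\pi(i',j)=b_\pi(i,j')-b_\pi(i,j).$$

### 2.2 Hypergeometric Tails at Real Arguments

Put $M=N+2$. For real $0<u,v<M$ and $\max(0,u+v-M)<x<\min(u,v)$, consider the table with positive entries

$$\begin{pmatrix}\alpha&\beta\\ \gamma&\delta\end{pmatrix}=\begin{pmatrix}x&u-x\\ v-x&M-u-v+x\end{pmatrix}.$$

Let $G_\alpha,G_\beta,G_\gamma,G_\delta$ be independent gamma variables with these shapes and unit scale. Set

$$Z=\log\frac{G_\alpha G_\delta}{G_\beta G_\gamma},\qquad T(u,v,x)=\Pr(Z\le0),$$

and let $p$ be the density of $Z$. The function $T$ is smooth in the four shapes. It tends to $1$ at the lower end of the range of $x$, where $\alpha$ or $\delta$ vanishes, and to $0$ at the upper end.

An identity of Altham [10] states that, for every attainable overlap $b>\max(0,i+j-N)$,

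$$\mathrm{HGT}(N,i,j,b)=T(i+1,j+1,b).\tag{1}$$

To see it, give independent uniform labels to $i$ red and $N-i$ blue elements. At least $b$ of the $j$ smallest labels are red exactly when the $b$-th red label is below the $(j-b+1)$-th blue label. These two labels are independent, and are distributed as $G_\alpha/(G_\alpha+G_\beta)$ and $G_\gamma/(G_\gamma+G_\delta)$.

## 3 Algorithms and Results

### 3.1 Comparing Two Cutoffs – a Crossing Law

We first differentiate $T$ with respect to $\alpha$, keeping the other three entries fixed. The variable $G_\alpha$ has the law of $G_{\alpha+h}B$, where $B\sim\mathrm{Beta}(\alpha,h)$ is independent of $G_{\alpha+h}$. Let $Z_h$ and $p_h$ denote $Z$ and $p$ with $\alpha$ replaced by $\alpha+h$. This replacement lowers $T$ by

$$\Pr(0<Z_h\le-\log B)=\frac{\Gamma(\alpha+h)}{\Gamma(\alpha)\Gamma(h)}\int_0^\infty p_h(z)\int_0^{e^{-z}}t^{\alpha-1}(1-t)^{h-1}\,dt\,dz.$$

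The prefactor is asymptotic to $h$ as $h\downarrow0$. The densities $p_h$ converge pointwise to $p$ and are bounded by the maximum of the density of $\log G_\delta$. The inner integral increases to $e^{-\alpha z}\omega(\alpha,z)$, where

$$\omega(a,z)=\sum_{k\ge0}\frac{e^{-kz}}{a+k}.$$

This limit is integrable over $z>0$, so dominated convergence gives

$$-\frac{\partial T}{\partial\alpha}=\int_0^\infty p(z)\,e^{-\alpha z}\,\omega(\alpha,z)\,dz.\tag{2}$$

Next, $Z$ is the difference of $\log(G_\alpha/G_\beta)$ and $\log(G_\gamma/G_\delta)$. Their densities are proportional to $e^{\alpha y}(1+e^y)^{-u}$ and $e^{\gamma y}(1+e^y)^{-(M-u)}$. Hence

$$p(z)\propto e^{\alpha z}\int_{-\infty}^\infty e^{vy}(1+e^{y+z})^{-u}(1+e^y)^{-(M-u)}\,dy.$$

Substituting $\theta=e^y/(1+e^y)$, we obtain

$$p(z)=p(0)\,e^{\alpha z}H(u,v;z),\qquad H(r,c;z)=\mathbb E\big[(1+(e^z-1)\Theta_c)^{-r}\big],\tag{3}$$

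where $\Theta_c\sim\mathrm{Beta}(c,M-c)$. The factors $e^{\pm\alpha z}$ in (2) and (3) cancel. Thus $-\partial T/\partial\alpha=p(0)R(\alpha;u,v)$, where

$$R(a;r,c)=\int_0^\infty H(r,c;z)\,\omega(a,z)\,dz.$$

The integrand is decreasing in the entry $a$. It is strictly decreasing in the column sum $c$, because $\Theta_c$ is strictly stochastically increasing in $c$.

Exchanging the rows, or the columns, of the table replaces $Z$ by $-Z$ and preserves $p(0)$. The same formula therefore applies to every entry, with its own row and column sums. Put

$$R_\alpha=R(\alpha;u,v),\qquad R_\beta=R(\beta;u,M-v),$$
$$R_\gamma=R(\gamma;M-u,v),\qquad R_\delta=R(\delta;M-u,M-v),$$

and let $\Sigma$ be their sum. The derivatives of $T$ in $\alpha,\beta,\gamma,\delta$ are $p(0)$ times $-R_\alpha,\,R_\beta,\,R_\gamma,\,-R_\delta$. In the coordinates $(u,v,x)$ this reads

$$\partial_xT=-p(0)\Sigma,\qquad \partial_uT=p(0)(R_\beta+R_\delta),\qquad \partial_vT=p(0)(R_\gamma+R_\delta).\tag{4}$$

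For $0<s<1$, the equation $T(u,v,x)=s$ thus has a unique solution $x=C_s(u,v)$, which we call the *critical surface*. It is smooth, and both of its partial derivatives lie in $(0,1)$. Its slope in $u$ is the value, on the surface, of

$$X(u,v,x)=\frac{R_\beta+R_\delta}{\Sigma}.$$

Now keep $u$ fixed, increase $v$ to $v'$, and increase $x$ by some $l\in[0,v'-v]$. The entries of the left column do not decrease and their sum grows, so $R_\alpha$ and $R_\gamma$ strictly decrease. The entries of the right column do not increase and their sum shrinks, so $R_\beta$ and $R_\delta$ strictly increase. Therefore, whenever both tables have positive entries,

$$X(u,v,x)<X(u,v',x+l)\qquad\text{for } v<v',\ \ 0\le l\le v'-v.\tag{5}$$

Since $0<\partial_vC_s<1$, we may take $x=C_s(u,v)$ and $x+l=C_s(u,v')$. This shows that $\partial_uC_s$ is increasing in $v$, so $C_s$ gives positive mass to every rectangle. Moreover, $C_s$ lies between $\max(0,u+v-M)$ and $\min(u,v)$, and these bounds agree on the boundary of $[0,M]^2$. We have proved the following.

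**Result 1.** *For all $N$ and $0<s<1$, the function $(x,y)\mapsto C_s(Mx,My)/M$ extends to a copula, that is, a distribution function on $[0,1]^2$ with uniform margins.*

We return to the permutation. The passage from monotone slopes to a single crossing is the Spence–Mirrlees argument from economics (see [11]), which we give in the form that we need.

Let $(i,i']\times(j,j']$ be empty, with four nondegenerate corners. For $n\in\{j,j'\}$ define

$$A(n)=b_\pi(i',n)-C_{F(i,n)}(i'+1,n+1).$$

This is the amount by which the overlap at $i'$ exceeds what it needs to tie with $i$. By (1), $F(i',n)<F(i,n)$ exactly when $A(n)>0$.

Let $l=b_\pi(i,j')-b_\pi(i,j)$, which lies in $[0,j'-j]$, and consider

$$g(u)=C_{F(i,j')}(u,j'+1)-C_{F(i,j)}(u,j+1)-l,\qquad 0<u<M.$$

By (1), $g(i+1)=0$. By (5), $g'>0$ at every zero of $g$. Hence $g$ has only one zero, and $g(i'+1)>0$. Since the rectangle is empty, $A(j)-A(j')=g(i'+1)$, and so

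$$A(j')<A(j).\tag{6}$$

In particular, $F(i,j)\le F(i',j)$ implies $F(i,j')\le F(i',j')$.

This implication also holds when some corner is degenerate. It is trivial if $F(i',j')=1$. Otherwise, at each of the four corners some element is in neither top, so degeneracy forces $b_\pi(i,j)=0$. The hypothesis then gives $F(i',j)=1$, and hence $b_\pi(i',j)=0$. By emptiness, $b_\pi(i,j')=b_\pi(i',j')$, and the conclusion follows from the monotonicity of the tail. We conclude:

**Result 2 (crossing law).** *For every permutation and every empty rectangle $(i,i']\times(j,j']$,*

$$F(i,j)\le F(i',j)\quad\Longrightarrow\quad F(i,j')\le F(i',j').$$

For example, take $N=10$, $\pi=(1,2,4,3,\dots)$, $i=3$ and $i'=6$. At $j=3$ the two p-values are $22/120$ and $20/120$, so the longer cutoff is better. The fourth element joins both overlaps, and at $j=4$ the p-values are $7/210$ and $15/210$. The shorter cutoff has taken the lead, and it keeps the lead until an element of $\{4,5,6\}$ arrives.

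### 3.2 A Near-Linear Search for the Best Cutoffs

In a totally monotone matrix, the minimizer in the middle column divides the candidate rows between the two halves [9]. Our matrix has this property only on empty rectangles. However, an interval of $n$ columns contains only $n$ points of $\pi$, and these cut the rows into few blocks. We apply the classical step inside each block and let the blocks merge as the interval shrinks.

<u>Input:</u>

- an interval $J=[j_0,j_1]$ of cutoffs for the second list, initially $[1,N]$
- a sorted list $I$ of candidate cutoffs for the first list, initially $1,\dots,N$

<u>Algorithm:</u>

1. If $J$ is empty, stop. Otherwise let $m=\lfloor(j_0+j_1)/2\rfloor$.
2. Evaluate $F(i,m)$ for all $i\in I$, and report the smallest minimizer for column $m$.
3. Divide $I$ into blocks. Candidates $i<i'$ share a block if no $k\in(j_0,j_1]$ has $\pi(k)\in(i,i']$.
4. In each block, find the smallest minimizer $i^*$ of $F(\cdot,m)$. Put the members $i\ge i^*$ of the block in $I_{\rm left}$, and the members $i\le i^*$ in $I_{\rm right}$.
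5. Recurse on $([j_0,m-1],I_{\rm left})$ and on $([m+1,j_1],I_{\rm right})$.

We claim that, in every call and for every $j\in J$, the list $I$ contains the smallest minimizer of $F(\cdot,j)$. This is true initially. Two members of a block and two columns of $J$ span an empty rectangle, so Result 2 applies to them.

- If $j>m$ and $i>i^*$, then $F(i^*,m)\le F(i,m)$, and hence $F(i^*,j)\le F(i,j)$.
- If $j<m$ and $i<i^*$, then $F(i,m)>F(i^*,m)$. The contrapositive of Result 2 gives $F(i,j)>F(i^*,j)$.

In neither case is the discarded candidate $i$ the smallest minimizer in column $j$. This proves the claim.

There are at most $|J|$ blocks, and only one member of each goes to both sides. Therefore

$$|I_{\rm left}|+|I_{\rm right}|\le|I|+|J|.$$

The intervals at any one depth are disjoint, so the lists at depth $d=0,1,\dots$ have total length at most $(d+1)N$. The recursion has at most $D=\lfloor\log_2N\rfloor+1$ levels, and summing over them gives $ND(D+1)/2$.

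The overlaps are obtained at no extra asymptotic cost. Each call receives the points $(\pi(k),k)$, $k\in J$, sorted by $\pi(k)$, and the count $b_\pi(i,j_0-1)$ for each $i\in I$. One merge of the two lists gives the blocks and all the counts $b_\pi(i,m)$. The inputs of the two recursive calls follow by filtering. A call therefore takes $O(|I|+|J|)$ further steps.

**Result 3.** *For every $\pi\in S_N$, the algorithm finds $\min_iF(i,j)$ and a minimizer for every $j$, and hence the exact mmHG score. It uses at most $ND(D+1)/2$ tail evaluations and $O(N\log^2N)$ comparisons and word operations.*

For $N=5000$, the largest size timed in [3], this is at most $455{,}000$ evaluations out of $25$ million pairs. For $N=10^6$ it is at most $2.1\cdot10^8$ out of $10^{12}$.

### 3.3 A Refined Analysis in Finite Precision

Result 3 counts tail evaluations, as the complexity statements in [3] do. Two more facts are needed for a bound on running time. A rounding error in one column must not discard a much better candidate in another column, and a single tail must be cheap to evaluate. We work with $L=\log\frac{F}{1-F}$. Degenerate pairs have $L=+\infty$ and are recognized exactly.

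**The effect of a small change in the overlap.** We show that, for tables with all entries at least $1/2$,

$$\frac1{20M^2}\ \le\ -\partial_x\log\frac{T}{1-T}\ \le\ 80M^2.\tag{7}$$

By (4), the middle expression is $\Sigma\cdot p(0)/(T(1-T))$. We bound the two factors separately.

For $z>0$ we have $H\ge e^{-Mz}$ and $\omega\ge1/M$, so each $R$ is at least $M^{-2}$. All row and column sums are at least $1$, and $1+(e^z-1)\theta\ge\max(1,e^z\theta)$. Hence

$$H\le e^{-z/2}\,\mathbb E\,\Theta_1^{-1/2}\le2Me^{-z/2},$$

and each $R$ is at most $2M\sum_{k\ge0}(k+\frac12)^{-2}<10M$. Thus $4M^{-2}\le\Sigma\le40M$.

By (3) and symmetry, $p(z)\ge p(0)e^{-M|z|}$. So $T$ and $1-T$ are both at least $p(0)/M$, and the second factor is at most $2M$.

For its lower bound, assume by symmetry that $T\ge1/2$. The density $p$ is a convolution of log-concave densities, so it is log-concave and has a nondecreasing hazard rate. This gives $p(z)\le p(0)/(1-T)$ for all $z\le0$. Also $\operatorname{Var}Z\le4\sum_{k\ge0}(k+\frac12)^{-2}<25$. By Chebyshev's inequality, some interval of length $20$ has probability at least $3/4$, and its negative part has probability at least $1/4$. Hence $p(0)/(1-T)\ge1/80$, which completes the proof of (7).

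**Stability of the search.** Let $K=1600M^4$ and $0<\eta\le1/(40M^2)$. We claim that on an empty rectangle

$$L(i,j)\le L(i',j)+\eta\ \Longrightarrow\ L(i,j')\le L(i',j')+K\eta,\tag{8}$$

$$L(i',j')\le L(i,j')+\eta,\ \ L(i',j')<\infty\ \Longrightarrow\ L(i',j)\le L(i,j)+K\eta.\tag{9}$$

Suppose first that the four corners are nondegenerate. Their tables have entries at least $1$, so (7) applies within distance $1/2$ of their overlaps. Put $\mu=20M^2\eta\le1/2$.

By the lower bound in (7), the hypothesis of (8) gives $A(j)\le\mu$. Then $A(j')\le\mu$ by (6), and the upper bound in (7) gives the conclusion. In the same way, the hypothesis of (9) gives $A(j')\ge-\mu$, hence $A(j)\ge-\mu$, and hence its conclusion.

If some corner is degenerate, (8) follows as in the proof of Result 2. In (9), degeneracy forces $L(i,j)=\infty$, and there is nothing to prove.

Now run the algorithm on values of $L$ that are correct to within $\eta/2$. By (8) and (9), a discarded candidate is better than the $i^*$ of its block by at most $K\eta$, in every column for which it is discarded. The best surviving value in a column thus worsens by at most $K\eta$ per level. Including the final selection, the reported pair has $L$ within $DK\eta$ of the minimum. For $0<\varepsilon\le1$ we take $\eta=\varepsilon/(2DK)$. The reported $F$ then exceeds the minimum by a factor of at most $e^{\varepsilon/2}\le1+\varepsilon$.

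**Evaluating one tail.** Constant-time approximations to the tail are known [12], but we need an arbitrarily small error. Standard series expansions provide it. Let

$$t(y)=\frac1{y!\,(i-y)!\,(j-y)!\,(N-i-j+y)!},$$

so that $L=\log\sum_{y\ge b}t(y)-\log\sum_{y<b}t(y)$. It suffices to sum $t$ over an interval with relative error a small multiple of $\eta$. Let $\zeta$ be a small constant times $\eta/N$, and let $\ell=\log(1/\zeta)$. We tabulate $\log n$ and $\log n!$ for all $n\le N$ once, to $O(\ell)$ bits.

The sequence $t$ is log-concave. Binary searches therefore find its largest term $t^*$ in the interval, and a subinterval that contains all terms above $\zeta t^*$ and none below $\zeta t^*/2$. We ignore the other terms.

Divide the subinterval greedily into pieces $[y_0,y_0+n_0]$, where $n_0$ is at most half of the smallest factorial argument at $y_0$. That argument is the distance from $y_0$ to the nearer end of the support, so there are $O(\log N)$ pieces.

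On a piece, $\log\big(t(y_0+n)/t(y_0)\big)$ is a signed sum of four expressions of the form

$$\sum_{k=1}^n\log(a+k)\qquad\text{or}\qquad\sum_{k=1}^n\log(a+1-k),$$

where $a\ge2n_0$. Each summand equals $\log a+\log(1+\xi)$, with $\xi$ linear in $k$ and $|\xi|\le1/2$. Truncate the series for $\log(1+\xi)$ after $O(\ell)$ terms, and sum over $k$ by Faulhaber's formula. This gives a polynomial $Q(n)$ of degree $O(\ell)$ that is within $\zeta$ of $\log(t(y_0+n)/t^*)$ at the integers of the piece.

At these integers $|Q|=O(\ell)$, so $O(\ell)$ terms of the exponential series give $e^Q$ to within $\zeta$. Thus $t/t^*$ is within $O(\zeta)$ of a polynomial of degree $O(\ell^2)$, which we sum by Faulhaber's formula again. All numbers involved have $\ell^{O(1)}$ bits. The full sum is at least $t^*$, so its relative error is $O(N\zeta)$, as required.

Combining the three steps with the count in Section 3.2, we obtain:

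**Result 4.** *Given $\pi\in S_N$ and $0<\varepsilon\le1$, a deterministic random-access algorithm finds cutoffs with $F(i,j)\le(1+\varepsilon)\,\mathrm{mmHG}(\pi)$ in $N\,(\log(2N/\varepsilon))^{O(1)}$ bit operations. It also returns the score to relative error $\varepsilon$.*

The error is relative, so the guarantee holds even when the score is exponentially small in $N$.

### 3.4 Comparison to Spearman's Coefficient

The mmHG score is introduced in [3] by contrast with overall measures of agreement such as Spearman's $\rho$. Result 1 lets us quantify the relation.

For $0<s<1$ and $0\le i,j\le N$, let $\kappa_s(i,j)$ be the largest attainable overlap whose tail exceeds $s$. By (1),

$$\kappa_s(i,j)=\lceil C_s(i+1,j+1)\rceil-1.$$

A permutation has score above $s$ exactly when $b_\pi\le\kappa_s$ everywhere. These $N^2$ limits come from separate tests. We show that one permutation nearly attains all of them.

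Aistleitner, Bilyk and Nikolov [13, Theorem 1] prove the following. For every Borel probability measure $\nu$ on $[0,1]^2$ and every $N\ge2$, there are $N$ points such that the number in each box $[0,x]\times[0,y]$ differs from $N$ times its measure by at most $\Delta_0=O(\log^{3/2}N)$. The implied constant is absolute.

Apply this to the copula of Result 1. Let $\sigma$ be the relative permutation of the two coordinate rankings, with ties broken arbitrarily. The first $i$ points in either ranking differ from the points with that coordinate at most $i/N$ by at most $\Delta_0$ points. Hence

$$\Big|\,b_\sigma(i,j)-\tfrac NM\,C_s\big(\tfrac{Mi}N,\tfrac{Mj}N\big)\Big|\le3\Delta_0.$$

Since $C_s\le M$ and $C_s$ is 1-Lipschitz in each variable, we get $|b_\sigma-\kappa_s|\le\Delta$, where $\Delta=\lceil3\Delta_0\rceil+5$.

To make the error one-sided, put

$$f(i,j)=\max\{b_\sigma(i,j)-\Delta,\ 0,\ i+j-N\}.$$

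Then $\kappa_s-2\Delta\le f\le\kappa_s$. We check that $f$ has a nonnegative mixed difference on the unit square with lower corner $(i,j)$. Recall that the map $y\mapsto(y-\Delta)_+$, being convex and nondecreasing, preserves this property for functions that are monotone in the same direction in both variables.

- If $i+j<N$, then $f$ equals $(b_\sigma-\Delta)_+$ at three corners, and is at least that at the corner $(i+1,j+1)$.
- If $i+j\ge N$, then on the square $f=i+j-N+(d-\Delta)_+$, where $d=N-i-j+b_\sigma$. The function $d$ is nonincreasing in both variables and has the same mixed differences as $b_\sigma$.

In both cases the mixed difference is a nonnegative integer. Since $f(i,0)=f(0,j)=0$, $f(i,N)=i$ and $f(N,j)=j$, the mixed differences form a permutation matrix. This proves:

**Result 5.** *For all $N\ge2$ and $0<s<1$ there is $\pi_s\in S_N$ such that, at every pair of cutoffs,*

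$$\kappa_s-O(\log^{3/2}N)\ \le\ b_{\pi_s}\ \le\ \kappa_s,$$

*with an absolute implied constant. In particular, $\mathrm{mmHG}(\pi_s)>s$.*

Spearman's coefficient can be written as

$$\rho(\pi)=\frac{12}{N(N^2-1)}\sum_{i,j=1}^N\Big(b_\pi(i,j)-\frac{ij}N\Big).$$

Let $\rho_s$ be the same expression with $\kappa_s$ in place of $b_\pi$. Every permutation with score above $s$ has $\rho\le\rho_s$, and $\pi_s$ attains this bound up to $O(N^{-1}\log^{3/2}N)$.

We evaluate $\rho_s$ when $\tau=\log(1/s)/N$ satisfies $\tau\to0$ and $N\tau/\log N\to\infty$. Write $x=i/N$ and $y=j/N$. Let $\mathcal I$ be the mutual information of the $2\times2$ probability table with margins $x,y$ and first entry $b/N$. For $b\ge ij/N$, the function $\mathcal I$ increases with $b$, and Stirling's formula gives the standard uniform estimate (compare [14])

$$-\log\mathrm{HGT}(N,i,j,b)=N\mathcal I+O(\log N).$$

As $b/N-xy\to0$, we have $\mathcal I\sim(b/N-xy)^2/\big(2x(1-x)y(1-y)\big)$, uniformly on compact subsets of $(0,1)^2$. On such subsets, therefore,

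$$\frac{\kappa_s(i,j)/N-xy}{\sqrt{2\tau}}-\sqrt{x(1-x)y(1-y)}\ \longrightarrow\ 0.$$

The quotient is bounded over all $(i,j)$. Pinsker's inequality, $\mathcal I\ge8(b/N-xy)^2$, bounds it from above. For the lower bound, the hypergeometric mode $\lfloor(i+1)(j+1)/(N+2)\rfloor$ exceeds $ij/N-1$, and its tail is at least $1/(N+1)>s$. Summing over $(i,j)$ gives $\rho_s\sim c_0\sqrt{2\tau}$, where

$$c_0=12\Big(\int_0^1\sqrt{x(1-x)}\,dx\Big)^2=1.8505\ldots$$

Since $N^{-1}\log^{3/2}N=o(\sqrt\tau)$, we conclude:

**Result 6.** *Uniformly in $0<s<1$,*

$$\rho_s-O(N^{-1}\log^{3/2}N)\ \le\ \max\{\rho(\pi):\mathrm{mmHG}(\pi)>s\}\ \le\ \rho_s.$$

*If $\log N\ll\log(1/s)\ll N$, this maximum is asymptotic to $c_0\sqrt{2\log(1/s)/N}$.*

The normal approximation to Spearman's test has exponent $N\rho^2/2$. For $\sqrt{\log N/N}\ll\rho\ll1$, Result 6 says that $-\log\mathrm{mmHG}$ is always at least a fraction $c_0^{-2}-o(1)$ of this exponent. The constant $c_0^{-2}=0.2920\ldots$ is best possible.

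### 3.5 Application in PWM Motif Search

Each candidate PWM induces a new ranking of the sequences, so a motif search computes the score many times. Once the sequences are scored and sorted, each candidate now takes near-linear time. The same holds for each random permutation in a simulated null distribution.

PWM scores often have ties, and a cutoff should then fall only between groups of tied sequences. To enforce this, break ties arbitrarily, start the algorithm with $I$ equal to the permitted cutoffs of the first list, and read the output only at the permitted cutoffs of the second. The proof in Section 3.2 holds for any initial list $I$. Upper limits on the two cutoffs are handled in the same way.

Finally, running the algorithm on $\pi^{-1}$ returns $\min_jF(i,j)$ for every $i$. These are the $N$ mHG scores that enter the p-value bound of Steinfeld et al. [2], as stated in [3, Section 3.3]. The cost of that bound therefore drops from $O(N^2)$ to $O(N\log^2N)$ tail evaluations.

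## 4 Concluding Remarks

The best pair of cutoffs for two ranked lists can be found without a quadratic search. The reason is inequality (5), which concerns the exact hypergeometric tail and holds for every $N$. It gives both the crossing law and the copula structure of the critical values.

The operation counts above are proved worst-case bounds, and we report no implementation. Result 3 is exact when tails are compared exactly, while Result 4 does not separate candidates whose p-values agree to within a factor $1+\varepsilon$. We do not know whether $O(N\log N)$ evaluations suffice, or whether a similar law holds for the common overlap of three lists.
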